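# A Short Proof of Partial Correctness for a Lazy, Concurrent Convertibility Checker

Claude

*Autonomous unpublished manuscript*

**Abstract.** Courant and Leroy introduced a convertibility checker that shares evaluations and explores subproblems concurrently, and proved it partially correct in Rocq. This paper gives a short, self-contained proof. For closed untyped terms and non-recursive definitions, every answer of the checker, positive or negative, is correct under every schedule. The proof labels each channel once and for all with the term it was created to evaluate. It also covers data constructors and pattern matching. We add a side condition to one printed rule, the shortcut for physically equal values, and show by a simply typed example that the theorem is false without it.

## 1 Introduction

A proof assistant based on type theory accepts a proof of one proposition as a proof of any convertible proposition. Its convertibility checker must therefore be trusted, even though an efficient checker relies on shared, partially evaluated terms.

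The checker of Courant and Leroy [2026] shares a great deal. Arguments, function bodies and unfoldings of constants are evaluated by concurrent processes, whose results serve many comparisons. The main theorem about it (`all_correct`, in their §8) is *partial correctness*: given well-formed definitions and two closed terms, if the checker returns a Boolean, that Boolean says whether the terms are convertible. It is established by a Rocq development of about 10,000 lines. Its authors report that variables are a delicate point, requiring many freshness invariants.

This paper proves the theorem with four short lemmas. The only external result is confluence of the source calculus. We assume nothing about typing, normalization or scheduling. Like the original theorem, ours concerns neither termination nor complexity.

We work from the published rules, not from the Rocq sources, and we restrict one of them. That rule answers "convertible" when both sides are the same shared application of a constant. It is sound provided that any variable occurring on both sides of the current renaming is paired with itself. A freshness property asserted in their §5.1 would make this condition automatic, but the condition can fail, and the unrestricted rule can then produce a wrong final answer. We therefore state it explicitly.

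Section 2 explains the ideas of the proof, and section 3 recalls the algorithm. Section 4 proves the theorem, which section 5 extends to constructors and pattern matching. Section 6 shows that our restrictions cannot be dropped. Sections 7 and 8 discuss related and further work.

## 2 Intuitions on the proof

The obvious meaning of a channel is the term obtained by reading back its current contents, following pointers through the state. This term changes whenever a process reachable from the channel takes a step. Every fact about it, including the freshness of variables, must then be shown to survive such steps.

We use instead the term that the channel denoted *when it was created*. If $\beta$ was created to evaluate $19+1$, then $\beta$ means $19+1$ forever, even after it has sent $20$. A step of one process now changes the meaning of no other process, and a fact about a value needs checking only when the value is built.

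The second idea concerns binders. Suppose the checker compares $M$ and $M'$ after crossing binders $\vec y$ on the left and $\vec y\,'$ on the right. We read this as the question whether the *closed* terms $\lambda\vec y.M$ and $\lambda\vec y\,'.M'$ are convertible. Crossing one more pair of binders leaves this question literally unchanged.

One fact about the state as a whole remains to be proved: neither side crosses the same binder twice. It holds because the channels can be ordered so that every pointer goes downwards.

## 3 The convertibility checker

This section restates the algorithm of Courant and Leroy [2026, §§4–5]. As in their formalization, the comparison processes are assembled into one Boolean expression. We treat `eval`, $\mathtt{conv}^?$ and $\mathtt{conv}^*$, which each have a single unconditional rule, as abbreviations.

### 3.1 The source language

Terms are $t,u ::= x \mid \lambda x.t \mid t\,u \mid c$. Equations between terms hold up to renaming of bound variables. We fix definitions $c_1:=t_1,\dots,c_n:=t_n$. They are *well formed* if each $t_i$ is closed and contains only constants $c_j$ with $j<i$.

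Reduction $\to$ is generated, in all contexts, by $(\lambda x.t)\,u\to t[x:=u]$ and $c_i\to t_i$. Convertibility $\approx$ is the equivalence relation it generates. We use the Church–Rosser property: *convertible terms have a common reduct*. It holds in every orthogonal (left-linear and non-overlapping) combinatory reduction system [Klop et al. 1993], hence in this calculus and in that of §5.

### 3.2 States

An environment $e$ maps variables to channels, a stack $s$ is a list of channels, and a renaming $\xi$ is a list of pairs of variables.

$$
\begin{array}{lrcl}
\text{Values:} & v &::=& \langle x,t,e,y,\delta\rangle \mid [x\ s] \mid [c\ s]@\delta\\
\text{Operands:} & V &::=& v \mid \beta?\\
\text{Expressions:} & E &::=& v \mid \mathtt{reduce}\ t\ e\ s \mid \mathtt{apply}\ V\ s\\
\text{Boolean expressions:} & B &::=& \mathsf T \mid \mathsf F \mid \mathtt{conv}\ V\ V'\ \xi \mid B\wedge B' \mid B\oplus B' \mid B\mathbin{\vec\oplus}B'
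\end{array}
$$

The three kinds of values are *closures*, *neutral values* and *constant values*. We call $\mathtt{conv}\ V\ V'\ \xi$ a *test*, and write $\mathtt{eval}\ t\ e$ for $\mathtt{reduce}\ t\ e\ \epsilon$.

A state consists of a Boolean expression and finitely many processes $\alpha\,!\,E$, one per channel. The initial state for $t$ and $t'$ has the Boolean expression $\mathtt{conv}\ \beta_0?\ \beta_0'?\ \epsilon$ and the processes

$$
K(c_i)\,!\,\mathtt{eval}\ t_i\ \{\}\quad(1\le i\le n),\qquad \beta_0\,!\,\mathtt{eval}\ t\ \{\},\qquad \beta_0'\,!\,\mathtt{eval}\ t'\ \{\}.
$$

A *run* starts in this state and applies the rules below in any order. The first rule is **Read**: if the state contains $\beta\,!\,v$, then any operand $\beta?$ may be replaced by $v$.

### 3.3 Evaluation

Each rule rewrites the expression of one process. The processes after "with" are created on fresh channels. In Abs, the variable $y$ is fresh: it has not yet occurred in the run.

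$$
\begin{array}{lrcll}
\text{App} & \mathtt{reduce}\ (t\,u)\ e\ s &\leadsto& \mathtt{reduce}\ t\ e\ (\beta\cdot s) & \text{with } \beta\,!\,\mathtt{eval}\ u\ e\\
\text{Abs} & \mathtt{reduce}\ (\lambda x.t)\ e\ s &\leadsto& \mathtt{apply}\ \langle x,t,e,y,\delta\rangle\ s & \text{with } \gamma\,!\,[y],\ \ \delta\,!\,\mathtt{eval}\ t\ (e+x\mapsto\gamma)\\
\text{Bound} & \mathtt{reduce}\ x\ e\ s &\leadsto& \mathtt{apply}\ e(x)?\ s & \text{if } x\in\mathrm{Dom}(e)\\
\text{Free} & \mathtt{reduce}\ x\ e\ s &\leadsto& \mathtt{apply}\ [x]\ s & \text{if } x\notin\mathrm{Dom}(e)\\
\text{Def} & \mathtt{reduce}\ c\ e\ s &\leadsto& \mathtt{apply}\ ([c]@K(c))\ s\\
\text{Return} & \mathtt{apply}\ v\ \epsilon &\leadsto& v\\
\text{Beta} & \mathtt{apply}\ \langle x,t,e,y,\delta\rangle\ (\beta\cdot s) &\leadsto& \mathtt{reduce}\ t\ (e+x\mapsto\beta)\ s\\
\text{Neutral} & \mathtt{apply}\ [x\ s']\ s &\leadsto& [x\ (s'\cdot s)]\\
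\text{Const} & \mathtt{apply}\ ([c\ s']@\delta)\ s &\leadsto& [c\ (s'\cdot s)]@\gamma & \text{with } \gamma\,!\,\mathtt{apply}\ \delta?\ s
\end{array}
$$

### 3.4 Convertibility testing

For stacks $s=\beta_1\cdots\beta_p$ and $s'=\beta_1'\cdots\beta_p'$, let $\mathtt{conv}^*\ s\ s'\ \xi$ be the conjunction of the tests $\mathtt{conv}\ \beta_i?\ \beta_i'?\ \xi$, or $\mathsf T$ if $p=0$. We abbreviate

$$
g=[c\ s]@\delta,\qquad g'=[c'\ s']@\delta',\qquad U=(\mathtt{conv}\ g\ \delta'?\ \xi)\oplus(\mathtt{conv}\ \delta?\ g'\ \xi).
$$

A renaming $\xi$ is *uncrossed* if $(y,y)\in\xi$ whenever $y$ occurs on both sides of $\xi$. The following rules apply anywhere in the Boolean expression.

$$
\begin{array}{lrcll}
\text{Lam} & \mathtt{conv}\ \langle\dots,y,\delta\rangle\ \langle\dots,y',\delta'\rangle\ \xi &\leadsto& \mathtt{conv}\ \delta?\ \delta'?\ ((y,y')\cdot\xi)\\
\text{Var} & \mathtt{conv}\ [x\ s]\ [x'\ s']\ \xi &\leadsto& \mathtt{conv}^*\ s\ s'\ \xi & \text{if } (x,x')\in\xi \text{ and } |s|=|s'|\\
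\text{Unfold} & \mathtt{conv}\ g\ v\ \xi &\leadsto& \mathtt{conv}\ \delta?\ v\ \xi & \text{if } v \text{ is not a constant value}\\
 & \mathtt{conv}\ v\ g'\ \xi &\leadsto& \mathtt{conv}\ v\ \delta'?\ \xi & \text{if } v \text{ is not a constant value}\\
\text{Choice} & \mathtt{conv}\ g\ g'\ \xi &\leadsto& U & \text{if } c\ne c' \text{ or } |s|\ne|s'|\\
\text{Args} & \mathtt{conv}\ g\ g'\ \xi &\leadsto& (\mathtt{conv}^*\ s\ s'\ \xi)\mathbin{\vec\oplus}U & \text{if } c=c' \text{ and } |s|=|s'|\\
\text{Same} & \mathtt{conv}\ g\ g'\ \xi &\leadsto& \mathsf T & \text{if } \delta=\delta' \text{ and } \xi \text{ is uncrossed}\\
\text{Fail} & \mathtt{conv}\ v\ v'\ \xi &\leadsto& \mathsf F & \text{if no rule above applies}
\end{array}
$$

The connectives reduce as follows, where $b\in\{\mathsf T,\mathsf F\}$:

$$
\begin{gathered}
\mathsf T\wedge\mathsf T\leadsto\mathsf T\qquad \mathsf F\wedge B\leadsto\mathsf F\qquad B\wedge\mathsf F\leadsto\mathsf F\\
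b\oplus B\leadsto b\qquad B\oplus b\leadsto b\qquad \mathsf T\mathbin{\vec\oplus}B\leadsto\mathsf T\qquad B\mathbin{\vec\oplus}b\leadsto b
\end{gathered}
$$

The condition "$\xi$ is uncrossed" in Same is our addition. An unapplied constant compared with itself still yields $\mathsf T$ at once under any renaming, by Args.

## 4 Proof of partial correctness

**Theorem 1.** *Let the definitions be well formed, and let $t,t'$ be closed terms whose constants are all defined. If a run of the rules of §3 from the initial state for $t$ and $t'$ reaches the Boolean expression $b\in\{\mathsf T,\mathsf F\}$, then $b=\mathsf T$ if and only if $t\approx t'$.*

We fix such a run for the rest of this section.

### 4.1 Labelling channels

When a process $\alpha\,!\,E$ is created, initially or by a rule, we give $\alpha$ the *label* $L(\alpha)=[\![E]\!]$. Labels never change. The term $[\![E]\!]$ is computed from the labels of the channels in $E$, as follows.

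Let $t^e$ be the simultaneous, capture-avoiding substitution of $L(e(x))$ for each $x\in\mathrm{Dom}(e)$ in $t$. For $s=\beta_1\cdots\beta_p$, let $M\bullet s=M\ L(\beta_1)\cdots L(\beta_p)$. Then

$$
\begin{aligned}
[\![\langle x,t,e,y,\delta\rangle]\!] &= (\lambda x.t)^e &\qquad [\![\beta?]\!] &= L(\beta)\\
[\![\,[x\ s]\,]\!] &= x\bullet s & [\![\mathtt{reduce}\ t\ e\ s]\!] &= t^e\bullet s\\
[\![\,[c\ s]@\delta\,]\!] &= c\bullet s & [\![\mathtt{apply}\ V\ s]\!] &= [\![V]\!]\bullet s.
\end{aligned}
$$

This is well defined: a new process contains only channels that already have labels, provided that in Abs we label $\gamma$ before $\delta$. Initially, $L(K(c_i))=t_i$, $L(\beta_0)=t$ and $L(\beta_0')=t'$.

**Lemma 2.** *In every state of the run:*

*(a) each process $\alpha\,!\,E$ satisfies $L(\alpha)\to^*[\![E]\!]$;*

*(b) each closure $v=\langle x,t,e,y,\delta\rangle$ satisfies $[\![v]\!]=\lambda y.L(\delta)$;*

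*(c) each constant value $v=[c\ s]@\delta$ satisfies $[\![v]\!]\to^*L(\delta)$.*

*Proof.* Claim (a) holds by definition when the process is created. We show by induction on the run that each later step from $E$ to $E'$ satisfies $[\![E]\!]\to^*[\![E']\!]$. Read replaces $L(\beta)$ by $[\![v]\!]$, which is a reduct of it by (a) for $\beta$. Beta performs the reduction

$$((\lambda x.t)^e\ L(\beta))\bullet s\ \to\ t^{e+x\mapsto\beta}\bullet s.$$

In the other eight rules, both sides denote the same term.

Since labels never change, it suffices to check (b) and (c) when the value is built. In Abs, $L(\delta)=t^{e+x\mapsto\gamma}$ and $L(\gamma)=y$. Being fresh, $y$ is free neither in $t$ nor in any older label, so $\lambda y.L(\delta)=(\lambda x.t)^e$. In Def, $c_i\to t_i=L(K(c_i))$. In Const, (c) for the old value gives $(c\bullet s')\bullet s\to^*L(\delta)\bullet s=L(\gamma)$. ∎

### 4.2 Renamings

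**Lemma 3.** *In every test of the run, no variable occurs twice on the same side of $\xi$.*

*Proof.* Say that an expression *mentions* the channels occurring in it, and also $K(c)$ for each constant $c$ occurring in it. Order the channels linearly. Start with $K(c_1)<\dots<K(c_n)<\beta_0<\beta_0'$, and insert the channels created by a step of $\alpha$ immediately below $\alpha$, with $\gamma<\delta$ in Abs.

Each process then mentions only channels below its own. This holds initially because the definitions are well formed, and Read preserves it by transitivity. In an evaluation step of $\alpha$, the old channels mentioned on the right of the rule are already mentioned on the left, so they lie below $\alpha$ and below the new channels. A new channel is mentioned only by $\alpha$, or, for $\gamma$ in Abs, by $\delta$.

Now follow the left operand along the chain of tests that leads from the initial test to the given one. An operand $\beta?$ can change only into the value sent on $\beta$. A value can change only into $\gamma?$ for a channel $\gamma$ that it mentions. So the channels successively awaited on the left are strictly decreasing. A variable $y$ enters the left side of $\xi$ only when the left operand becomes $\delta?$, where $\delta$ is the channel of the unique closure built with $y$. This happens at most once. The right side is symmetric. ∎

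For $\xi=(y_r,y_r')\cdots(y_1,y_1')$, define

$$
M\approx_\xi M' \quad\text{to mean}\quad \lambda y_1\dots\lambda y_r.M\ \approx\ \lambda y_1'\dots\lambda y_r'.M'.
$$

The pair $(M,M')$ is *in scope* if the two terms on the right are closed.

**Lemma 4.** *Suppose that no variable occurs twice on the same side of $\xi$. For pairs in scope:*

*(a) $x\,M_1\cdots M_p\approx_\xi x'\,M_1'\cdots M_q'$ if and only if $(x,x')\in\xi$, $p=q$, and $M_i\approx_\xi M_i'$ for all $i$;*

*(b) $\approx_\xi$ never relates an abstraction and a term $x\,M_1\cdots M_p$, in either order;*

*(c) if $M_i\approx_\xi M_i'$ for all $i$, then $c\,M_1\cdots M_p\approx_\xi c\,M_1'\cdots M_p'$.*

*Proof.* Let $\sigma$ simultaneously rename each $y_i'$ to $y_i$. For a pair in scope, $\lambda\vec y\,'.M'=\lambda\vec y.\sigma M'$. An abstraction reduces only inside its body, so by Church–Rosser, $M\approx_\xi M'$ is equivalent to $M\approx\sigma M'$. This gives (c). A term $x\,M_1\cdots M_p$ reduces only inside the $M_i$, and $x=\sigma x'$ means $(x,x')\in\xi$. Church–Rosser then gives (a) and (b). ∎

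### 4.3 Preservation of truth values

The *truth value* of a test $\mathtt{conv}\ V\ V'\ \xi$ is that of the statement $[\![V]\!]\approx_\xi[\![V']\!]$. It is defined only if this pair is in scope. The constants $\mathsf T$ and $\mathsf F$ are their own truth values. If $B$ and $B'$ have truth values $b$ and $b'$, then

- $B\wedge B'$ has truth value $b\wedge b'$;
- $B\oplus B'$ has truth value $b'$, provided that $b=b'$;
- $B\mathbin{\vec\oplus}B'$ has truth value $b'$, provided that $b$ implies $b'$.

In all other cases the truth value is undefined.

**Lemma 5.** *If the Boolean expression has a truth value before a step of the run, it has the same truth value after the step.*

*Proof.* Steps of processes alter neither the Boolean expression nor existing labels. For the other steps it suffices to consider the rewritten subexpression, since truth values are compositional. The rules for connectives are immediate from the definition. For tests, Lemma 3 lets us apply Lemma 4.

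- *Read, Unfold, Choice.* Each new test is obtained by replacing the term of one operand by a reduct, by Lemma 2(a) or 2(c). Reduction preserves closedness and convertibility, so each new test has the truth value of the old one.
- *Lam.* By Lemma 2(b), the old and new tests concern the same two closed terms.
- *Var, Fail.* Apply Lemma 4(a) and 4(b), noting that Fail never applies to a constant value. The new tests in Var are in scope because the old one is.
- *Args.* As for Choice, $U$ has the truth value of the old test. The argument tests are in scope, and their conjunction implies the old test by Lemma 4(c).
- *Same.* By Lemma 2(c), the two closed terms reduce to $\lambda\vec y.L(\delta)$ and $\lambda\vec y\,'.L(\delta)$. Each free variable of $L(\delta)$ thus occurs on both sides of $\xi$. As $\xi$ is uncrossed and has no repetition on either side, that variable has the same position in $\vec y$ and $\vec y\,'$. The two reducts are therefore equal, and the test is true. ∎

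*Proof of Theorem 1.* As $t$ and $t'$ are closed, the initial test has the truth value of $t\approx t'$. By Lemma 5, so does $b$. ∎

## 5 Extension to constructors and pattern matching

The Rocq development also handles data constructors and pattern matching. Courant and Leroy do not print these rules, so we give them here, treating branches as their algorithm treats function bodies.

### 5.1 The extended algorithm

Add terms $C(\vec t\,)$ and $\mathtt{case}\ t\ \mathtt{of}\ m$, where $m=(C_j\,\vec x_j\Rightarrow u_j)_j$ is a list of branches. Each constructor has a fixed arity, and the $C_j$ are distinct. Add the reduction $\mathtt{case}\ C_j(\vec t\,)\ \mathtt{of}\ m\to u_j[\vec x_j:=\vec t\,]$.

Values now include $C(\vec\beta)$. Besides channels, stacks may contain *frames* $f=\langle m,e,(\vec y_j,\delta_j)_j\rangle$. The new rules follow, where the variables $y_{jl}$ are fresh and distinct.

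$$
\begin{array}{rcll}
\mathtt{reduce}\ C(\vec t\,)\ e\ s &\leadsto& \mathtt{apply}\ C(\vec\beta)\ s & \text{with } \beta_i\,!\,\mathtt{eval}\ t_i\ e\\
\mathtt{reduce}\ (\mathtt{case}\ t\ \mathtt{of}\ m)\ e\ s &\leadsto& \mathtt{reduce}\ t\ e\ (f\cdot s) & \text{with } \gamma_{jl}\,!\,[y_{jl}],\ \ \delta_j\,!\,\mathtt{eval}\ u_j\ (e+\vec x_j\mapsto\vec\gamma_j)\\
\mathtt{apply}\ C_j(\vec\beta)\ (f\cdot s) &\leadsto& \mathtt{reduce}\ u_j\ (e+\vec x_j\mapsto\vec\beta)\ s\\
\mathtt{conv}\ C(\vec\beta)\ C(\vec\beta')\ \xi &\leadsto& \mathtt{conv}^*\ \vec\beta\ \vec\beta'\ \xi
\end{array}
$$

Fail still applies only when no other comparison rule does. In §3.4, read $|s|$ as the *shape* of $s$: the list that records, for each entry, either that it is a channel or the list of constructors of the frame.

For each pair of corresponding frames and each branch $j$, the conjunction $\mathtt{conv}^*\ s\ s'\ \xi$ now contains the test $\mathtt{conv}\ \delta_j?\ \delta_j'?\ \xi_j$. Here $\xi_j$ is obtained by pushing the pairs $(y_{jl},y_{jl}')$ onto $\xi$ in order.

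### 5.2 Partial correctness

**Theorem 6.** *Theorem 1 holds, under the same hypotheses, for the extended language and rules.*

*Proof.* Set $[\![C(\vec\beta)]\!]=C(L(\vec\beta))$ and $M\bullet(f\cdot s)=(\mathtt{case}\ M\ \mathtt{of}\ m^e)\bullet s$. Label the $\gamma_{jl}$ before the $\delta_j$. We list what must be added to each lemma.

*Lemma 2.* The first two new rules preserve the denoted term, and the third performs one reduction. By the argument for (b), each frame satisfies

$$m^e=(C_j\,\vec y_j\Rightarrow L(\delta_j))_j.\tag{$*$}$$

*Lemma 3.* Place the $\gamma_{jl}$ below the $\delta_j$. The distinct variables $\vec y_j$ enter a side of $\xi$ only when the operand on that side becomes $\delta_j?$, hence at most once.

*Lemma 4.* A term $x\bullet s$ reduces only inside its arguments and branch bodies, and $C(\vec M)$ only inside its arguments. By Church–Rosser, such a term is never convertible to an abstraction. Two such terms are convertible exactly when they have the same head, the same shape and convertible components, corresponding branches being given the same bound variables. After applying $\sigma$ and using $(*)$, the condition on branch $j$ reads

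$$\lambda\vec y_j.L(\delta_j)\approx_\xi\lambda\vec y_j\,'.L(\delta_j').$$

By definition this is $L(\delta_j)\approx_{\xi_j}L(\delta_j')$, and this pair is in scope if the original pair is. Part (c) holds by congruence, as before.

*Lemma 5.* The conditions on components just obtained are exactly the tests of $\mathtt{conv}^*$. The existing cases are therefore unchanged, and the new comparison rule is treated like Var. ∎

## 6 Why the restrictions are needed

### 6.1 Physically equal values

**Proposition 7.** *If Same may be applied under any renaming, Theorem 1 is false, even for simply typed terms.*

*Proof.* Take the well-formed definitions

$$
i:=\lambda x.x,\qquad k:=\lambda p.\,p\,(\lambda u.u),\qquad c:=\lambda x.\,(\lambda w.\,k\,(\lambda z.w))\,(i\,x),
$$

and compare $t=\lambda a.\,k\,c$ with $t'=c$. With $\tau=o\to o$, the terms $i$, $c$ and $t$ have type $\tau\to\tau$, and $k$ has type $(\tau\to\tau)\to\tau$. Since $k\,(\lambda z.w)\to^*w$, the normal form of $t'$ is $\lambda x.x$, and that of $t$ is $\lambda a.\lambda u.u$. So $t\not\approx t'$.

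Run the evaluation processes first, using Return whenever it applies. They send the following values.

| Channel | Value |
|---|---|
| $\beta_0$ | $A=\langle a,\dots,y_a,\delta_a\rangle$ |
| $\delta_a$ | $[k\ \rho]@\kappa'$ |
| $\beta_0'$ and $\rho$ | $[c]@K(c)$ |
| $K(c)$ | $X=\langle x,\dots,y_x,\delta_x\rangle$ |
| $\delta_x$ | $[k\ \pi]@\kappa$ |
| $\pi$ | $Z=\langle z,w,e,y_z,\delta_z\rangle$, where $e(w)=\omega$ |
| $\omega$, $\delta_z$ and $\kappa$ | $W=[i\ \chi]@\iota$, which denotes $i\,y_x$ |

Here $\omega$ is the channel that $\delta_x$ creates for the argument $i\,x$. The processes $\delta_z$ and $\kappa$ both end by evaluating $w$ with an empty stack, so both return the very value sent on $\omega$.

Let $\xi_1=(y_a,y_x)\cdot\epsilon$ and $\xi_2=(y_x,y_z)\cdot\xi_1$. Up to Read and Unfold, one branch of the comparison consists of these tests:

$$
\begin{array}{ll}
\mathtt{conv}\ A\ X\ \epsilon\\
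\mathtt{conv}\ ([k\ \rho]@\kappa')\ ([k\ \pi]@\kappa)\ \xi_1 & \text{by Lam}\\
\mathtt{conv}\ X\ Z\ \xi_1 & \text{by Args, comparing the arguments}\\
\mathtt{conv}\ ([k\ \pi]@\kappa)\ W\ \xi_2 & \text{by Lam}\\
\mathtt{conv}\ W\ W\ \xi_2 & \text{by Choice, unfolding on the left.}
\end{array}
$$

The unrestricted rule Same rewrites the last test to $\mathsf T$. This result passes through $\oplus$ and $\vec\oplus$ and becomes the final answer. ∎

The last test really compares $\lambda y_a.\lambda y_x.\,i\,y_x$ with $\lambda y_x.\lambda y_z.\,i\,y_x$. Both sides have entered the shared closure $X$, at different depths. Thus a variable pushed on $\xi$ is new to its own side, by Lemma 3, but it may already occur on the other side.

Proposition 7 concerns the rule as printed in §5.2 of Courant and Leroy [2026]. It casts no doubt on their machine-checked theorem, whose transition relation cannot admit this run. We make no claim about their implementations.

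### 6.2 Recursive definitions

Recursion must also be excluded for these rules. Suppose $c:=\lambda x.\,x\,c$, and compare $c$ with $\lambda a.\,a\,(\lambda b.\,a\,c)$. The left side enters the same closure twice, giving the renaming $(y_x,y_b)\cdot(y_x,y_a)$. Var then accepts the pair $(y_x,y_a)$, Args accepts the remaining comparison of $c$ with $c$, and the answer is $\mathsf T$. Yet $c\to^*\lambda a.\,a\,(\lambda b.\,b\,c)$, so the two terms are not convertible, by Lemma 4(a). Recursion through fixed-point combinators is covered by Theorem 1.

## 7 Related work

### 7.1 Verified convertibility checkers

The algorithm and its correctness theorem are due to Courant and Leroy [2026]; see also Courant [2024]. Our comparison with their proof rests on the description in their §8. Since a mechanized proof and a paper proof cannot be compared by length, the simplification we claim is structural. No term is read back through the evolving state, so nothing has to be proved stable under the steps of other processes. Freshness is used in two places only: in the equation of Lemma 2(b), checked once per closure, and in Lemma 3, where a variable determines its closure. Frames use it in the same two ways.

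Alternating weak evaluation with comparison of values goes back at least to Coquand [1996]; see also Grégoire and Leroy [2002]. Sozeau et al. [2025] verify a checker without sharing for a much richer language. Lennon-Bertrand [2025] shows that injectivity properties, without normalization, suffice to certify the answers of a conversion checker. Lemma 4 is the classical untyped instance of such properties.

### 7.2 Reasoning about sharing

Decoding machine states into terms is a standard technique. The closest work is the soundness proof of the sequential RKNL machine by Biernacka et al. [2022], whose evaluator is essentially the one used here. To our recollection, it already decodes a memo cell by its initial contents, and we claim no novelty for that device. These authors also observe that reusing a generated name is harmless because copies of a memoized normal form do not overlap, a fact analogous to Lemma 3. Our contribution is to combine fixed labels with the reading of tests as pairs of closed terms, which handles all schedules and both answers at once.

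A table of labels that only grows resembles a store typing [Pierce 2002, chapter 13]. The order in Lemma 3 corresponds to the nesting of `let` bindings in the call-by-need calculus [Ariola et al. 1995]. Condoluci et al. [2019] point out that the meaning of a shared node under binders depends on the path by which it is reached. Proposition 7 is an instance of this phenomenon.

## 8 Conclusions and further work

For closed terms, non-recursive definitions and the guarded rule Same, partial correctness comes down to three facts. Every process holds a reduct of its label. Neither side of a comparison crosses a binder twice. Every step preserves the truth value of the Boolean expression.

The proof has not been mechanized. Like the original, it leaves out termination, complexity and the extensions in §6 of Courant and Leroy [2026], such as $\eta$-conversion. Since Lemma 2 gives reductions, and not merely conversions, it may be a useful starting point for a termination proof.
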